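# Thresholded Bandits with Convex Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In a thresholded bandit, each arm in $[0,1]^d$ has a known linear cost, and the expected revenue jumps when the arm enters an unknown region. Mehta et al. (2023) take this region to be a halfspace and obtain regret $\tilde O(d^{3/2}\sqrt T)$ under regularity conditions. We allow any closed, convex, upward-closed region. For revenues of variance at most one and all sufficiently large $d$, we show that the minimax regret is, up to logarithmic factors,
$$\min\{T,\ d^{1/3}T^{2/3},\ d^{3/4}\sqrt T\}.$$
For an intersection of $k$ halfspaces, the last term becomes $\min\{k,d\}^{1/4}\sqrt{dT}$. One algorithm attains all these rates without knowing $k$. For Bernoulli revenues, the upper bound holds for every $T$, and we prove the lower bound for $T\le d\min\{k,d\}^{3/2}$. This shows that the exponent $3/4$ cannot be lowered in a bound valid for all horizons. Finally, for unions of two or more halfspaces and $T\ge d2^d$, the minimax regret is $2^{d/2}\sqrt T$ up to factors polynomial in $d$ and $\log T$.

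## 1 INTRODUCTION

Regret bounds for continuous action sets usually rest on a parametric model or on continuity of the reward. The thresholded linear bandits of Mehta et al. (2023) give up continuity but keep a parametric model: demand jumps where a linear utility crosses a threshold. That work leaves open whether its dependence on the dimension can be improved, and what happens for richer regions such as unions of halfspaces. We address both questions, starting from a version of its motivating example.

**Vending to a Consumer with Convex Preferences** A vendor chooses the quality $a\in[0,1]^d$ of a fixed-price good and pays $\langle v,a\rangle$ to offer it. A fraction $\Delta$ of the market buys only if the good is at least as attractive as an outside option. Linear utility treats the features as perfect substitutes, so that enough screen quality makes up for a phone with no battery life. Consumer theory usually assumes only that more is better and that a mixture of acceptable goods is acceptable. The acceptable goods then form an unknown convex, upward-closed set. How much profit does the vendor lose while learning?

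This class of sets has infinitely many parameters. Even so, regret $\tilde O(d^{3/4}\sqrt T)$ is attainable, which is less than the bound of Mehta et al. for one halfspace.

To see where the exponent comes from, ignore logarithmic factors. Deciding whether an arm of cost $O(\Delta)$ is acceptable takes $1/\Delta^2$ pulls and incurs regret $1/\Delta$. We show that the equivalent of $d\min\{\varepsilon^{-2},d\}$ such tests finds an acceptable arm whose cost is within $\varepsilon\Delta$ of the minimum. The regret is then
$$\frac{d\min\{\varepsilon^{-2},d\}}{\Delta}+T\varepsilon\Delta .$$
Minimizing over $\varepsilon$ and maximizing over $\Delta$ gives $d^{3/4}\sqrt T$.

There are two difficulties. The first acceptable arm that we find may cost $d\Delta$, so the algorithm must control the cost of its tests as well as their number. In the lower bound, an acceptable arm can have very small regret, so information must be charged to rejected arms alone.

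Our contributions are the following.

- We give an algorithm, Frugal, with worst-case and problem-dependent guarantees for every closed, convex, upward-closed region. The bounds need no conditioning assumption on the region or the costs.
- We prove a lower bound that matches the worst-case guarantee up to logarithmic factors, for large $d$ and any number of halfspaces. It covers all horizons for revenues of bounded variance, and $T\le d\min\{k,d\}^{3/2}$ for Bernoulli revenues.
- We show that a union of just two halfspaces forces regret exponential in $d$ at long horizons, and we identify the base of the exponential.

Section 2 sets up the problem. Section 3 treats convex regions, Section 4 treats unions, and Section 5 discusses what remains open. Full proofs are in the appendix.

## 2 PROBLEM SETTING

The learner knows the horizon $T$ and a cost vector $v\in(0,\infty)^d$. There is an unknown nonempty closed set $K\subseteq[0,1]^d$ that is *upward closed*: if $a\in K$ and $a\le a'\le\mathbf 1$, then $a'\in K$. In round $t$, the learner pulls $a_t\in[0,1]^d$ and pays $\langle v,a_t\rangle$. It then receives an independent revenue with law $P_1$ if $a_t\in K$ and law $P_0$ otherwise.

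The two laws are unknown. They have means $0\le p_0<p_1\le1$ and variances at most one. Bernoulli revenues are a special case, and the general model also allows orders of random size. With $\Delta=p_1-p_0$, the expected revenue is
$$\mu(a)=p_0+\Delta\cdot\mathbf 1[a\in K].$$

Let $c^*=\min_{a\in K}\langle v,a\rangle$. Either arm $\mathbf 0$ or a cheapest arm of $K$ is optimal. The regret is therefore $\mathcal R_T=\mathsf E\sum_{t\le T}\operatorname{gap}(a_t)$, where
$$\operatorname{gap}(a)=(\Delta-c^*)_+-\Delta\cdot\mathbf 1[a\in K]+\langle v,a\rangle. \tag{1}$$

Let $\mathcal K_k$ be the class of sets $K$ cut out of the cube by at most $k$ constraints $\langle\theta_i,a\rangle\ge\tau_i$ with $\theta_i\ge\mathbf 0$. Let $\mathcal K_\infty$ be the class of all convex $K$. Mehta et al. study $\mathcal K_1$ with Bernoulli revenues. For $1\le k\le\infty$, put
$$\kappa=\min\{k,d\},\qquad \Phi(d,k,T)=\min\big\{T,\ d^{1/3}T^{2/3},\ \kappa^{1/4}\sqrt{dT}\big\}.$$
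The notation $\tilde O$ hides absolute constants and powers of $\log(edT)$. The letters $c$ and $C$ denote positive absolute constants.

**Related Work** The closest work is Mehta et al. (2023). Their $\tilde O(d^{3/2}\sqrt T)$ bound assumes a known lower bound on the nonzero utility weights, and requires $\Delta$ to be small relative to every coordinate of $v$. We borrow their idea of shrinking a test arm geometrically until the scale of $\Delta$ is found. Cesa-Bianchi et al. (2019) and Bacchiocchi et al. (2025) allow many jumps, but in one dimension.

Without noise or costs, our problem becomes linear optimization with a membership oracle. Kannan et al. (1995) studied this for upward-closed convex sets. Lee et al. (2018) solve it for well-rounded convex bodies with about $d^2$ queries, and Vempala (2026) shows that this is nearly optimal. For exact function values, Kerger (2026) proves a nearly quadratic deterministic lower bound. Zhang et al. (2026) prove a randomized lower bound of about $d\min\{d,\varepsilon^{-2}\}$ using a maximum of random linear functions, which is close in spirit to our hard instance. These results count all queries equally, whereas regret weights them very unequally.

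We use several known techniques. Sampling a coordinate of a subgradient by bisection appears in submodular minimization (Chakrabarty et al., 2017). Our update rule is mirror descent with the log barrier (see Foster et al., 2016). Our high-accuracy routine adapts the finite-difference cuts of Lee et al. (2018). The lower bound uses the rectangle property of communication protocols, as in distributed estimation (Braverman et al., 2016), and an orthogonality argument like that of O'Donnell and Servedio (2007) for decision trees.

## 3 CONVEX CASE

### 3.1 Lower Bound on the Regret

**Theorem 1.** *There is an absolute constant $d_0$ such that the following holds for all $d\ge d_0$, $1\le k\le\infty$ and $T\ge1$. For every algorithm, there is an instance with $K\in\mathcal K_k$ and revenues of variance at most one on which*
$$\mathcal R_T\ge c\,\Phi(d,k,T)/\log^2 d .$$
*If $T\le d\kappa^{3/2}$, the revenues can be taken to be Bernoulli.*

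In the hard instance, the consumer demands average quality $1/2$ on each of $k$ random subsets of the features. For $k$ up to about $d/\log d$, the vendor can save a fraction of order $1/\sqrt k$ of the cost by favoring features that lie in many subsets. Only $O(d)$ bits are needed to describe such an arm. We show that finding one nevertheless requires $\Omega(kd)$ bits about the subsets, and that this information must be paid for with rejections.

### 3.2 Optimization with Priced Queries

Fix a scale $B>0$. A *query* at $a$ reveals whether $a\in K$ and has *price* $1+\langle v,a\rangle/B$. When $B$ is of order $\Delta$, a query can be simulated with regret $\tilde O(\text{price}/B)$.

For $x\in[0,\infty)^d$, define the arm $a(x)$ by
$$a(x)_j=\min\{1,Bx_j/v_j\},$$
and call $x$ *accepted* if $a(x)\in K$. The arm $a(x)$ costs at most $B\|x\|_1$. Each coordinate of $a(\cdot)$ is concave and nondecreasing. So for $K\in\mathcal K_\infty$, the accepted points form a closed, convex, upward-closed set, and their least $\ell_1$ norm is $c^*/B$.

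Our first routine, Pivot, maintains a division $x$ of the budget among the features. It increases the budget in tiny steps, one feature at a time, and uses bisection to find the feature whose step causes acceptance. That feature then receives a larger share.

> **Algorithm 1: one run of Pivot$(\varepsilon)$**
>
> Set $\eta=\varepsilon/80$. Let $N$ be the least positive integer with $N\ge d(1+\log(N+1))/\eta^2$. Set $M=d(N+1)$, $h=\eta^2/(dM)$ and $y=d\mathbf 1$. Let $P$ be the set of accepted points of $\ell_1$ norm at least $\varepsilon/2$.
>
> Repeat $N$ times:
> 1. Set $x_j=1/y_j$. Draw $\xi$ uniformly from $[0,\eta]^d$ and $U$ uniformly from $[0,h)$.
> 2. Define a chain $(z^{(n)})_{n\in\mathbb Z}$ as follows. Put $z^{(0)}_j=x_je^{\xi_j+U}$, and obtain $z^{(n)}$ from $z^{(n-1)}$ by multiplying coordinate $j\equiv n \pmod d$ by $e^h$.
> 3. Find the first point of the chain in $P$ and record it. Let $J$ be the coordinate that was increased last.
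> 4. Multiply $y_J$ by $1-\eta$. Then add to every $y_j$ the number $\lambda>0$ that restores $\sum_j1/y_j=1$.
>
> Return $a(z)$ for the recorded point $z$ of least norm.

The full routine caps the price of each run and keeps the best of several runs.

**Lemma 2.** *Let $K\in\mathcal K_\infty$, $\varepsilon\in(0,1]$ and $\beta\in(0,1/2)$. Pivot$(\varepsilon)$ always has total price at most $(d/\varepsilon^2)\operatorname{polylog}(d/(\varepsilon\beta))$, and any arm it returns lies in $K$. If $c^*\le B$, then with probability at least $1-\beta$ it returns an arm of cost at most $c^*+\varepsilon B$.*

The proof bounds the *sum* of the costs of all recorded points, including the expensive early ones. This one estimate controls both the accuracy and the price.

Our second routine, LazyCut, is a cutting-plane method that computes a cut only after a rejection. It is described in Appendix A.2. It handles sets that are arbitrarily thin or have empty interior, and it does not need to know $k$.

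**Lemma 3.** *Let $K\in\mathcal K_k$, $\alpha\in(0,1]$ and $\beta\in(0,1/2)$. Suppose LazyCut$(\alpha)$ is given an arm of $K$ of cost at most $2B$. With probability at least $1-\beta$, it returns an arm of $K$ of cost at most $c^*+\alpha B$, at total price at most $d\kappa\operatorname{polylog}(d/(\alpha\beta))$.*

### 3.3 Frugal Algorithm

Set $\beta=(2dT)^{-4}$. For a law of variance at most one and $s\le1$, the median-of-means estimator has error at most $s$ with probability $1-\beta$ using $O(\log(1/\beta)/s^2)$ samples (see Bubeck et al., 2013). Let Compare$(a,s)$ use this estimator on arms $a$ and $\mathbf 0$ to estimate $\mu(a)-\mu(\mathbf 0)$ within $s/16$, with failure probability at most $\beta$. It takes $\tilde O(1/s^2)$ pulls.

> **Algorithm 2: Frugal** (halts after round $T$)
>
> 1. For $B=1,\frac12,\frac14,\dots$ while $B\ge\sqrt{d/T}$: let $a^B_j=\min\{1,B/v_j\}$, and go to Step 2 if Compare$(a^B,B)\ge3B/8$. If the loop ends, commit to arm $\mathbf 0$.
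> 2. From now on, answer a query at $a$ with "yes" exactly when Compare$(a,B)\ge B/8$. Run Pivot$(1)$. Unless it returns an arm of cost at most $2B$, commit to arm $\mathbf 0$.
> 3. Set $\varepsilon=(d/(TB^2))^{1/3}$. Run LazyCut$(1/T)$ from that arm. If its price is about to exceed $d/\varepsilon^2$, interrupt it and run Pivot$(\varepsilon)$. Let $\hat a$ be the cheapest arm returned in Steps 2 and 3.
> 4. For $s=1,\frac12,\frac14,\dots$: compute Compare$(\hat a,s)-\langle v,\hat a\rangle$. Commit to $\hat a$ if this exceeds $s$, and to $\mathbf 0$ if it is below $-s$.

**Regret Guarantees** We give a problem-dependent bound and then a worst-case bound. Both hold for every $d$, $T$ and $v$, and for all revenues of variance at most one.

**Theorem 4.** *Let $K\in\mathcal K_k$ with $1\le k\le\infty$. If $0<c^*<\Delta$, then Frugal has regret*
$$\mathcal R_T=\tilde O\Big(\frac{d\kappa}{\Delta}+\frac1{\Delta-c^*}\Big).$$

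**Theorem 5.** *Let $K\in\mathcal K_k$ with $1\le k\le\infty$. Then Frugal has regret $\mathcal R_T=\tilde O(\Phi(d,k,T))$.*

**Remark 6.** For revenues of variance at most one and $d\ge d_0$, Theorems 1 and 5 determine the minimax regret up to logarithmic factors. In particular, $d$ halfspaces are already as hard as an arbitrary convex set. For Bernoulli revenues, Theorem 1 at $T=\lfloor d^{5/2}\rfloor$ rules out any bound $\tilde O(d^{\gamma}\sqrt T)$ on $\mathcal K_\infty$ with $\gamma<3/4$ that holds for all $T$.

## 4 UNION-OF-HALFSPACES CASE

Suppose now that the consumer is satisfied when *any one* of several linear utilities reaches its threshold. This is the extension proposed by Mehta et al. (2023).

**Theorem 7.** *Consider sets $K$ that are the intersection of the cube with a finite union of halfspaces with nonnegative normals.*

*(i) There is an algorithm with regret $\tilde O(\sqrt{d\,2^dT})$ on every such set, for all revenues of variance at most one.*

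*(ii) For $d\ge2$, every algorithm has regret at least $c\min\{T/d,\ 2^{d/2}d^{-3/4}\sqrt T\}$ on some instance with Bernoulli revenues and at most two halfspaces.*

The intersection of two halfspaces thus has regret $\tilde O(\sqrt{dT})$, while their union has regret exponential in $d$ at long horizons. In the lower bound, one halfspace accepts every expensive arm and so hides the other. Similar masking is used for monotone formulas by Angluin (1988).

## 5 DISCUSSION

Linearity of the utility is not needed for low regret in thresholded bandits. Monotonicity and convexity suffice, and give the rate $d^{3/4}\sqrt T$.

We have not proved a matching lower bound for Bernoulli revenues when $T>d\kappa^{3/2}$. In that range, our hard instances use rare large orders. Such revenues can be simulated from occasional exact answers, which keeps the hidden constraints conditionally independent. Bernoulli noise with a small bias destroys that independence, so a different argument is needed. We also make no claim about running time, since LazyCut uses exact centroids.

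## Overview of the appendix

Appendix A proves Lemmas 2 and 3 and Theorems 4 and 5. Appendix B proves Theorem 7(i). Appendix C proves the two lower bounds. The word "norm" refers to the $\ell_1$ norm unless stated otherwise.

## A Analysis for the convex case

### A.1 Analysis of Pivot

Assume $c^*\le B$. The set $P$ is closed, convex and upward closed. Let $z^*$ be a point of $P$ of least norm, and let
$$\omega=\|z^*\|_1=\max\{c^*/B,\varepsilon/2\}\le1.$$
For $x$ with positive coordinates, let $r(x)=\min\{s:sx\in P\}$.

In Step 4 we have $\lambda<d$, because adding $d$ to every coordinate would make $\sum_j1/y_j<1$. Hence $y_j\le M$ throughout. Every iterate $x$ therefore satisfies $\|x\|_1=1$ and $Mx\ge\mathbf 1\ge z^*$, so $\omega\le r(x)\le M$.

**Lemma 8.** *Step 3 can be done with $O(\log(2d/\varepsilon))$ queries, each of price $O(1+r(x))$. The recorded point has norm at most $e^{3\eta}r(x)$. Conditionally on $x$,*
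$$\mathsf E[z^*_J/x_J]\ge(1-2\eta)\,r(x).$$

*Proof.* Each point of the chain lies between $sx$ and $e^{2\eta}sx$ for some $s>0$. If the point is outside $P$, then $s<r(x)$, so its norm is at most $e^{2\eta}r(x)$. Applying this to the predecessor of the recorded point gives the norm bound.

To find the recorded point, start at the last point of the chain with norm below $\varepsilon/2$. Advance in strides of $d\lceil1/h\rceil$ indices until $P$ is reached, and then bisect the last stride. A stride multiplies the point by a number in $[e,e^2]$. This gives the bounds on the number and price of the queries.

For the last claim, let $u=1/r$ and $F(w)=\log u(e^w)$, where the exponential acts coordinatewise. The function $F$ is nondecreasing, and $F(w+t\mathbf 1)=F(w)+t$. So $F$ is Lipschitz and almost everywhere differentiable, with $0\le\partial_jF\le1$.

For positive $x'$ and $t>0$, the point $(x'+tz^*)/(u(x')+t)$ is a convex combination of $x'/u(x')$ and $z^*$, so it lies in $P$. Thus $u(x'+tz^*)\ge u(x')+t$, and $\langle\nabla u,z^*\rangle\ge1$ wherever $u$ is differentiable. In terms of $F$, this says
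$$\sum_jz_j^*e^{-w_j}\,\partial_jF(w)\ge r(e^w)\quad\text{for almost every }w. \tag{2}$$

Put $w=\log x+\xi$, and let $\mathbf 1_j$ be the indicator vector of $\{1,\dots,j\}$. A point $e^{w'}$ lies in $P$ exactly when $F(w')\ge0$. So $J=j$ exactly when some integer $m$ satisfies
$$F(w+h\mathbf 1_{j-1})<-U-mh\le F(w+h\mathbf 1_j).$$
This interval has length at most $h$. Averaging over $U$ and then $\xi$ gives
$$\Pr(J=j)=\frac{\mathsf E[F(w+h\mathbf 1_j)-F(w+h\mathbf 1_{j-1})]}h=\int_0^1\mathsf E\,\partial_jF(w+h\mathbf 1_{j-1}+sh\,\mathbf e_j)\,ds.$$
Shifting $\xi$ by a vector of norm at most $dh$ changes its law by at most $dh/\eta=\eta/M$ in total variation. Hence $\Pr(J=j)\ge\mathsf E\,\partial_jF(w)-\eta/M$.

Multiply by $z_j^*/x_j$ and sum over $j$. Since $e^{-w_j}\le1/x_j\le M$ and $r(e^w)\ge e^{-\eta}r(x)$, inequality (2) yields
$$\mathsf E[z_J^*/x_J]\ge e^{-\eta}r(x)-\eta\omega\ge(1-2\eta)r(x).\qquad\square$$

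**Lemma 9.** *The iterates $x^1,\dots,x^N$ satisfy $\frac1N\sum_t\mathsf E\,r(x^t)\le\frac{1+2\eta}{1-2\eta}\,\omega$.*

*Proof.* Let $\Psi(y)=\langle z^*,y\rangle/\omega-\sum_j\log y_j$. In one iteration, let $\tilde y$ be the vector after $y_J$ is multiplied by $1-\eta$, and let $y'=\tilde y+\lambda\mathbf 1$. Then
$$\sum_j\log\frac{y_j'}{\tilde y_j}\ge\sum_j\Big(1-\frac{\tilde y_j}{y_j'}\Big)=\lambda\sum_j\frac1{y_j'}=\lambda=\frac{\langle z^*,y'-\tilde y\rangle}\omega.$$
Thus $\Psi(y')\le\Psi(\tilde y)$. Since $-\log(1-\eta)\le\eta+\eta^2$,
$$\Psi(y')-\Psi(y)\le-\frac{\eta}{\omega}\cdot\frac{z_J^*}{x_J}+\eta+\eta^2.$$
Initially $\Psi=d-d\log d$, and always $\Psi\ge-d\log M$. The total decrease of $\Psi$ is therefore at most $d(1+\log(N+1))\le N\eta^2$. Summing and applying Lemma 8 gives
$$\frac{\eta(1-2\eta)}{\omega}\sum_t\mathsf E\,r(x^t)\le N\eta(1+2\eta).\qquad\square$$

*Proof (of Lemma 2).* By Lemmas 8 and 9, the least recorded norm has expectation at most
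$$e^{3\eta}\,\frac{1+2\eta}{1-2\eta}\,\omega\le(1+10\eta)\omega.$$
It is always at least $\omega$. By Markov's inequality, with probability at least $3/4$ it is at most $\omega+40\eta\le c^*/B+\varepsilon$.

The same lemmas bound the expected price of a run by $CN\log(2d/\varepsilon)$. Abort a run before its price would exceed four times this bound. A run then succeeds with probability at least $1/2$. Perform $\lceil\log_2(1/\beta)\rceil$ independent runs and return the cheapest output, if there is one. The cap enforces the price bound even when $c^*>B$. $\square$

### A.2 Analysis of LazyCut

Let $b_j=\min\{v_j/B,2\}$ and $\delta=\alpha/(100d)$. On the box $[\mathbf 0,b]$, the map $a(\cdot)$ is linear. The given arm and a cheapest arm of $K$ correspond to accepted points $x^0$ and $x^*$ of this box, with $\|x^0\|_1\le2$ and $\|x^*\|_1=c^*/B$. In particular, $b$ is accepted.

**Finding an interior point** Let $x^1=(1-\frac1{2d})x^0+\frac1{2d}b$, which is accepted and has norm at most 3. Call $j$ *free* if $b_j\ge\delta$ and $x^1-\frac\delta{2d}\mathbf e_j$ is accepted. Finding the free coordinates takes at most $d$ queries. Let $n$ be their number.

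If $j$ is not free, then every accepted $x$ in the box has $x_j>b_j-\delta$. Otherwise $b_j\ge\delta$ and $b-\delta\mathbf e_j$ would be accepted, and convexity would make $j$ free.

Let $D$ be the face of the box on which every non-free coordinate $j$ equals $b_j$. Raising these coordinates turns $x^1$ and $x^*$ into accepted points $\bar x^1,\bar x^*\in D$, and increases each norm by at most $d\delta$. If $n=0$, then $b=\bar x^*$ and we return $a(b)$.

Otherwise, let $A$ be the accepted part of $D$. It contains $\bar x^1-\frac\delta{2d}\mathbf e_j$ for every free $j$, and hence the average of these points. So $A$ contains a cube $o+[-\rho,\rho]^n$ with top vertex $\bar x^1$, where $\rho=\delta/(4d^2)$. All points of this cube have norm at most 4.

On the affine hull of $D$, define the gauge
$$\gamma(x)=\inf\{s>0:o+(x-o)/s\in A\}.$$
It is convex and $(1/\rho)$-Lipschitz in the sup norm. Every subgradient $g$ of $\gamma$ at $x$ satisfies
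$$\langle g,x-o\rangle=\gamma(x),\qquad \langle g,x'-o\rangle\le1\ \text{ for }x'\in A,\qquad\|g\|_1\le1/\rho. \tag{3}$$
At a rejected point $x\in D$ we have $1<\gamma(x)\le2/\rho$. Bisection on the segment $[o,x]$ then computes $\gamma(x)$ within $\zeta$ using $O(\log(1/(\rho\zeta)))$ queries.

**The cutting loop** Let $I=\lceil3d\log(2/(\delta\rho))\rceil+1$ and $h=\beta(\delta\rho)^2/(4d^2I)$.

> **Algorithm 3: main loop of LazyCut$(\alpha)$**
>
> Start with $z=o$ and no stored vectors. Let $Q$ be the set of $x\in D$ such that $\|x\|_1\le\|z\|_1-\alpha/2$ and $\langle\hat g,x-o\rangle\le1+\delta$ for every stored $\hat g$.
>
> While $\operatorname{vol}_n(Q)\ge(\delta\rho)^n$, for at most $I$ iterations:
> 1. Let $\hat x$ be the centroid of $Q$. Query the trial point $x=(1-4\delta)\hat x+4\delta o+\xi$, where $\xi$ is uniform on $[-\delta\rho,\delta\rho]^n$.
> 2. If $x$ is accepted, set $z=x$.
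> 3. Otherwise, compute $\gamma$ within $h\delta/(8d)$ at $x$ and at $x-h\mathbf e_j$ for each free $j$. Store the vector $\hat g$ of the resulting backward difference quotients.
>
> Return $a(z)$.

*Proof (of Lemma 3).* A trial point satisfies $x+[-3\delta\rho,3\delta\rho]^n\subseteq D$. So in Step 3, the points $x-h\mathbf e_j$ lie in $D$, and they are rejected by monotonicity. Also,
$$\|x\|_1\le\|\hat x\|_1+17\delta<\|\hat x\|_1+\alpha/2\le\|z\|_1. \tag{4}$$
Hence $\|z\|_1$ never increases, and every query has price at most 5.

*Accuracy of the cuts.* Fix the past and all coordinates of $x$ except $x_j=s$. Let $\varphi(s)=(\gamma(x)-\gamma(x-h\mathbf e_j))/h$. By convexity, every subgradient at $x$ has $\varphi(s)\le g_j\le\varphi(s+h)$. We have $|\varphi|\le1/\rho$, and $s$ is uniform on an interval of length $2\delta\rho$. The integral of $\varphi(s+h)-\varphi(s)$ telescopes, so
$$\mathsf E[\varphi(s+h)-\varphi(s)]\le h/(\delta\rho^2).$$
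By Markov's inequality and a union bound, with probability at least $1-\beta$ this difference is at most $\delta/(4d)$ for all $j$ in all iterations. Assume this event. Then each stored $\hat g$, and every subgradient $g$ at its trial point, satisfy $\|\hat g-g\|_\infty\le\delta/(2d)$. Therefore
$$|\langle\hat g-g,x'-o\rangle|\le\delta\quad\text{for all }x'\in D. \tag{5}$$
By (3) and (5), every stored constraint holds on all of $A$.

*Progress.* Each iteration removes $\hat x$ from $Q$ by a linear constraint. After an acceptance, this follows from (4). After a rejection, (3) gives
$$1<\langle g,x-o\rangle\le(1-4\delta)\langle g,\hat x-o\rangle+\delta.$$
So $\langle g,\hat x-o\rangle>1+3\delta$, and by (5) the new constraint excludes $\hat x$.

Grünbaum (1960) showed that a halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Each iteration thus multiplies $\operatorname{vol}_n(Q)$ by at most $1-1/e$. The initial volume is at most $2^n$, so the loop ends with $\operatorname{vol}_n(Q)<(\delta\rho)^n$.

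*Correctness.* The cube $(1-\delta)\bar x^*+\delta(o+[-\rho,\rho]^n)$ lies in $A$ and has volume $(2\delta\rho)^n$. Its points have norm at most $c^*/B+(d+4)\delta\le c^*/B+\alpha/2$. If the final $z$ had norm above $c^*/B+\alpha$, this cube would lie in $Q$, contradicting the volume bound.

*Price.* There are at most $I$ iterations. An acceptance uses one query, and a rejection uses $O(d\log(d/(\alpha\beta)))$. It remains to show that there are at most $k$ rejected trial points when $k$ is finite.

In that case $A=\{x\in D:\langle g_i,x-o\rangle\le1\text{ for all }i\}$ for at most $k$ vectors $g_i$. The function $\gamma$ is the maximum of these affine functions and the gauge of $D$. At a rejected trial point, the gauge of $D$ is at most 1, so some violated $g_i$ is a subgradient there. By (5), every later trial point $x'$ satisfies
$$\langle g_i,x'-o\rangle\le(1-4\delta)(1+2\delta)+\delta<1.$$
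Each rejection therefore uses a new index $i$. $\square$

### A.3 Proofs of Theorems 4 and 5

If $T<d$, Frugal always pulls $\mathbf 0$. Its regret is at most $T\Delta\le\min\{T,d/\Delta\}$, which proves both theorems. So assume $T\ge d$, in which case $\sqrt{dT}\le\Phi(d,k,T)$.

Couple each subroutine with a copy that receives exact answers and runs to completion. Consider the event that every call to Compare made within the horizon is accurate, and that the guarantees of Lemmas 2 and 3 hold for these copies. It fails with probability at most $(T+3)\beta$. Since $d/\varepsilon^2\le T$, the price caps ensure that every pulled arm costs $\tilde O(T)$. Failure thus contributes $\tilde O(1)$ to the regret, and we assume the event from now on.

If $\mathbf 0\in K$, then $\mu$ is constant and arm $\mathbf 0$ is optimal. Step 1 never succeeds, and the regret is $\sum_B\tilde O(d/B)=\tilde O(\sqrt{dT})$. Theorem 4 excludes this case. So assume $\mathbf 0\notin K$.

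**Step 1** The test at scale $B$ succeeds if $a^B\in K$ and $\Delta>B/2$. It succeeds only if $a^B\in K$ and $\Delta>B/4$.

Let $B_0$ be the power of two in $[\Delta,2\Delta)$, so $B_0\le1$. If $c^*<\Delta$, then $a^{B_0}$ dominates a cheapest arm of $K$. The test at $B_0$ would then succeed, so no smaller scale is reached. Hence $(\Delta-c^*)_+\le B$ at every scale reached.

Since $a^B$ costs at most $dB$, equation (1) shows that scale $B$ contributes regret $\tilde O(d/B)$. The total is $\tilde O(\sqrt{dT})$, and it is also $\tilde O(d/\Delta)$ if $c^*<\Delta$.

Suppose the loop ends without success. Then either $\mathbf 0$ is optimal, or $c^*<\Delta\le B_0<\sqrt{d/T}$. In the second case, committing to $\mathbf 0$ adds regret at most $T\Delta\le\min\{\sqrt{dT},d/\Delta\}$.

Suppose instead that the test succeeds at scale $B$. If $B<\Delta$, the test at $2B$ would already have succeeded, because $a^{2B}\ge a^B$. Therefore
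$$\Delta\le B<4\Delta.$$

**Steps 2 and 3** Since $\Delta>B/4$, all queries are answered correctly. Since $\Delta\le B$, a query of price $p$ contributes regret $\tilde O(p/B)$.

Step 2 contributes $\tilde O(d/B)$. If it commits to $\mathbf 0$, then $c^*>B\ge\Delta$ by Lemma 2, so $\mathbf 0$ is optimal.

Otherwise, let $\psi$ be the smaller of $\operatorname{gap}(\mathbf 0)$ and $\operatorname{gap}(\hat a)$. It is zero if $c^*\ge\Delta$. Note that $\varepsilon\le1$ and $T\varepsilon B=d/(\varepsilon^2B)$. There are two cases.

- If LazyCut finishes, its price is $\tilde O(\min\{d\kappa,d/\varepsilon^2\})$ and $T\psi\le1$.
- If it is interrupted, then $d/\varepsilon^2=\tilde O(d\kappa)$ by Lemma 3. The price of Step 3 is $\tilde O(d/\varepsilon^2)$, and $T\psi\le T\varepsilon B$.

In both cases, the regret of Steps 2 and 3 plus $T\psi$ is
$$\tilde O\Big(\min\Big\{\frac{d\kappa}B,\ d^{1/3}T^{2/3}B^{1/3}\Big\}\Big). \tag{6}$$

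**Step 4** Let $\Gamma=|\Delta-\langle v,\hat a\rangle|\le2$ be the difference in expected profit between the two arms. Step 4 never commits to the worse arm, and it reaches scale $s$ only if $\Gamma\le3s$. Its regret beyond $T\psi$ is therefore $\tilde O(\min\{\Gamma T,1/\Gamma\})$.

*Proof (of Theorem 4).* Since $B\ge\Delta$, Step 1 and (6) are both $\tilde O(d\kappa/\Delta)$. If $\operatorname{gap}(\hat a)\le(\Delta-c^*)/2$, then $\Gamma\ge(\Delta-c^*)/2$, and Step 4 adds $\tilde O(1/(\Delta-c^*))$. Otherwise
$$\Gamma=|\Delta-c^*-\operatorname{gap}(\hat a)|\le\operatorname{gap}(\hat a).$$
As $c^*\le B$, the bounds on $T\psi$ above also hold for $T\operatorname{gap}(\hat a)$. So $\Gamma T$ is bounded by (6). $\square$

*Proof (of Theorem 5).* Steps 1 and 4 add $\tilde O(\sqrt{dT})$. Since $B\le1$, the minimum in (6) is at most $d^{1/3}T^{2/3}\le T$. It is also at most the weighted geometric mean
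$$\Big(\frac{d\kappa}B\Big)^{1/4}\big(d^{1/3}T^{2/3}B^{1/3}\big)^{3/4}=\kappa^{1/4}\sqrt{dT}.\qquad\square$$

## B Analysis for unions of halfspaces

*Proof (of Theorem 7(i)).* A linear program over the cube with one further constraint has an optimal solution with at most one fractional coordinate. Hence some cheapest arm of $K$ lies on one of the $L=d2^{d-1}$ edges of the cube. If $L>T$, always pull $\mathbf 0$.

Otherwise, use the scales $B=1,\frac12,\dots$ with $B\ge\sqrt{L/T}$. At scale $B$, consider each edge that contains an arm of cost at most $B$, and apply Compare$(\cdot,B)$ to the highest such arm. Stop if some estimate is at least $3B/8$. If no scale succeeds, commit to $\mathbf 0$.

The failure event and the case $\mathbf 0\in K$ are handled as in Appendix A.3. If $c^*<\Delta$, the test at $B_0$ would succeed on the optimal edge. So every pull at scale $B$ has gap at most $2B$, and that scale contributes regret $\tilde O(L/B)$. Committing to $\mathbf 0$ adds at most $\sqrt{LT}$.

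If scale $B$ succeeds, then $\Delta>B/4$ and $c^*\le B$, so queries can be answered as in Frugal. On every edge, bisect the part of cost at most $B$ to precision $1/T$ in cost. This contributes regret $\tilde O(L/B)$ and finds $\hat a\in K$ of cost at most $c^*+1/T$. Step 4 of Frugal then adds $\tilde O(\sqrt T)$. The total is $\tilde O(\sqrt{LT})$. $\square$

## C Lower bounds

### C.1 Convex regions

**Proposition 10.** *Let $k$ be a positive integer and $\Delta\in(0,1]$. Suppose that*
$$d\ge256k\log(2k+2)\qquad\text{and}\qquad\Delta^2T\le\frac{dk^{3/2}}{3\cdot10^4\log(ek)}.$$
*Let $v=\frac\Delta{2d}\mathbf 1$. Let the revenue in round $t$ be $\mathbf 1[a_t\in K]\,Z_t/\Delta$, where the $Z_t$ are independent Bernoulli$(\Delta^2)$ variables. Then every algorithm has $\mathcal R_T\ge\Delta T/(400\sqrt k)$ for some $K\in\mathcal K_k$.*

These revenues have $p_0=0$, $p_1=\Delta$ and variance at most one. They are Bernoulli when $\Delta=1$.

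Draw $g_1,\dots,g_k$ independently and uniformly from $\{-1,1\}^d$, and let $G=\sum_ig_i$. In this subsection we identify an arm $a$ with $x=2a-\mathbf 1\in[-1,1]^d$. Define
$$K=\{x:\langle\mathbf 1+g_i,x\rangle\ge0\text{ for all }i\}.$$
An arm costs $\frac\Delta4(1-\sigma(x)/d)$, where $\sigma(x)=-\langle\mathbf 1,x\rangle$. Let $\sigma^*=\max_{x\in K}\sigma(x)$. Since $x=\mathbf 0$ lies in $K$, we have $0\le\sigma^*\le d$.

**Lemma 11.** *$\mathsf E\,\sigma^*\ge d/(46\sqrt k)$.*

*Proof.* Let $y_j=\operatorname{sign}(G_j)$, with $\operatorname{sign}(0)=0$. Then $\mathsf Ey_j=0$ and $\mathsf E[g_{ij}y_j]=m$, where $m=\mathsf E|G_1|/k$. Khintchine's inequality $\mathsf E|G_1|\ge\sqrt{k/2}$ gives $1/\sqrt{2k}\le m\le1$.

The $d$ coordinates are independent. By Hoeffding's inequality, with probability at least $1-(k+1)e^{-m^2d/128}\ge1/2$,
$$\langle\mathbf 1+g_i,y\rangle\ge md/2\ \text{ for all }i,\qquad\text{and}\qquad\langle\mathbf 1,y\rangle\le md/8.$$
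On this event, $x=\frac12(y-\frac m4\mathbf 1)$ lies in $K$ and has $\sigma(x)\ge md/16$. Hence $\mathsf E\sigma^*\ge md/32$. $\square$

We bound the regret averaged over $g=(g_1,\dots,g_k)$, so we may assume that the algorithm is deterministic. Let $\pi_t=\Pr(x_t\notin K)$, and let $\pi=\frac1T\sum_t\pi_t$ be the average rejection rate.

**Lemma 12.** *For every $t\le T$,*
$$\mathsf E\langle G,x_t\rangle\le\sqrt{2d\,\Delta^2T\,\pi\log(ek/\pi)}.$$

*Proof.* Let $V_t$ be the least index of a constraint violated by $x_t$, with $V_t=0$ if there is none. Let $\mathcal H_t=(Z_s,Z_sV_s)_{s\le t}$. This record determines the revenues so far, and hence $x_{t+1}$.

The variable $Z_t$ is independent of $(g,\mathcal H_{t-1})$, and $V_t$ has entropy at most $\pi_t\log(ek/\pi_t)$. By the chain rule and concavity, the mutual information satisfies
$$I(g;\mathcal H_T)=\Delta^2\sum_tH(V_t\mid\mathcal H_{t-1})\le\Delta^2T\,\pi\log(ek/\pi). \tag{7}$$

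For a fixed arm, each event $\{V_s=i\}$ is an intersection of conditions that each involve only one of $g_1,\dots,g_k$. Given $\mathcal H_{t-1}$, the tuple $g$ is therefore uniform on a product set. In particular, $g_1,\dots,g_k$ are conditionally independent.

Let $m_i=\mathsf E[g_i\mid\mathcal H_{t-1}]$. For $i\ne l$, conditional independence gives
$$\mathsf E\langle m_i,m_l\rangle=\mathsf E\langle g_i,g_l\rangle=0. \tag{8}$$

A law on $\{-1,1\}^d$ with mean $m_i$ has relative entropy at least $\|m_i\|_2^2/2$ with respect to the uniform law. This follows from subadditivity of entropy and Pinsker's inequality. Relative entropy adds over the independent factors, so (8) gives
$$\mathsf E\Big\|\sum_im_i\Big\|_2^2=\sum_i\mathsf E\|m_i\|_2^2\le2I(g;\mathcal H_{t-1})\le2I(g;\mathcal H_T).$$
Finally, $\mathsf E\langle G,x_t\rangle=\mathsf E\langle\sum_im_i,x_t\rangle$ and $\|x_t\|_2\le\sqrt d$. The Cauchy–Schwarz inequality and (7) complete the proof. $\square$

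*Proof (of Proposition 10).* The optimal expected profit is at least $3\Delta/4$, so every rejected arm has gap at least $3\Delta/4$. This proves the claim if $\pi\ge1/\sqrt k$.

Suppose $\pi<1/\sqrt k$. The function $\pi\log(ek/\pi)$ is increasing on $[0,1]$, so it is at most $\frac32\log(ek)/\sqrt k$. Lemma 12 and the assumption on $\Delta^2T$ then give
$$\mathsf E\langle G,x_t\rangle/k\le d/(100\sqrt k).$$

For $x\in K$, averaging the constraints gives $\sigma(x)\le\langle G,x\rangle/k$. Hence
$$\operatorname{gap}(x)\ge\frac\Delta{4d}\Big(\sigma^*-\frac{\langle G,x\rangle}k\Big).$$
This inequality also holds for $x\notin K$, because its right side is at most $\Delta/2$. By Lemma 11, the average regret is at least
$$\frac{\Delta T}{4\sqrt k}\Big(\frac1{46}-\frac1{100}\Big)\ge\frac{\Delta T}{400\sqrt k}.\qquad\square$$

*Proof (of Theorem 1).* Put
$$\ell=\log(ed),\qquad T_0=\frac d{3\cdot10^4\,\ell},\qquad k_0=\min\Big\{k,\Big\lfloor\frac d{256\log(2d+2)}\Big\rfloor\Big\}.$$
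For $d\ge d_0$ we have $T_0\ge1$, $k_0\ge1$ and $k_0\ge c\kappa/\ell$. Proposition 10 applies with any $k'\le k_0$ constraints whenever $\Delta^2T\le T_0(k')^{3/2}$.

*Case 1: $T\le T_0k_0^{3/2}$.* Take $\Delta=1$ and $k'=\lceil(T/T_0)^{2/3}\rceil$. The revenues are Bernoulli, and the regret is at least $c\min\{T,T_0^{1/3}T^{2/3}\}$.

*Case 2: $T_0k_0^{3/2}<T\le d\kappa^{3/2}$.* Take $\Delta=1$ and $k'=k_0$, and count only the first $\lfloor T_0k_0^{3/2}\rfloor$ rounds. The revenues are Bernoulli, and the regret is at least a constant times $T_0k_0\ge c\,d\kappa/\ell^2$. In this range $\Phi(d,k,T)\le d^{1/3}T^{2/3}\le d\kappa$.

*Case 3: $T>d\kappa^{3/2}$.* Take $k'=k_0$ and $\Delta^2=T_0k_0^{3/2}/T$. The regret is at least
$$k_0^{1/4}\sqrt{T_0T}/400\ge c\,\kappa^{1/4}\sqrt{dT}/\ell^{3/4}.$$

In each case, the regret is at least $c\,\Phi(d,k,T)/\ell^2$. $\square$

### C.2 Unions of two halfspaces

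*Proof (of Theorem 7(ii)).* We may assume that $d$ is even. Otherwise, we let $K$ ignore the last coordinate, whose cost can only increase the gaps. Set
$$s=d/2,\qquad N=\binom ds\ge\frac{2^d}{\sqrt{2d}},\qquad\Delta=\min\Big\{\frac12,\sqrt{\frac{dN}{8T}}\Big\}.$$
Take $v=\frac\Delta d\mathbf 1$ and Bernoulli revenues with $p_0=\frac12-\Delta$ and $p_1=\frac12$.

The null instance is $K_0=\{a:\|a\|_1\ge s+\frac12\}$. For each $S\subseteq[d]$ of size $s$, let
$$K_S=K_0\cup\Big\{a:\sum_{j\in S}a_j\ge s\Big\}.$$
The regions $K_S\setminus K_0$ are disjoint, since an arm in two of them would have at least $s+1$ coordinates equal to 1. Let $T_S$ be the number of pulls in $K_S\setminus K_0$.

Suppose an algorithm has regret at most $T\Delta/(16d)$ on all these instances. Under $K_0$, every rejected arm has gap at least $\Delta/4$. So some $S$ has $\mathsf E_0T_S\le T/(4dN)$.

The relative entropy of Bernoulli$(p_0)$ with respect to Bernoulli$(1/2)$ is at most $4\Delta^2$. By the chain rule, the history under $K_0$ has relative entropy at most $4\Delta^2\,\mathsf E_0T_S\le1/8$ with respect to the history under $K_S$. Pinsker's inequality gives
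$$\mathsf E_ST_S\le\mathsf E_0T_S+T/4\le T/2.$$

Under $K_S$, every arm outside $K_S\setminus K_0$ has gap at least $\Delta/(2d)$. The regret on $K_S$ is thus at least $T\Delta/(4d)$, a contradiction. Hence some instance has regret above
$$\frac{T\Delta}{16d}\ge c\min\{T/d,\ 2^{d/2}d^{-3/4}\sqrt T\}.\qquad\square$$
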